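# An Exact Criterion for Unconditional Stability of Neural Backstepping Regulation Under Inertia Mismatch

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given an exact model, the neural backstepping controller of Qian, Xu, Ren and Wang stabilizes a fully actuated Lagrangian system whatever the weights of its potential and damping networks. We determine when this guarantee survives a configuration-dependent error in the inertia matrix. The setting is a constant reference, exact gravity compensation, no disturbance and at least two degrees of freedom. For a given potential, all damping networks of unrestricted size with a prescribed lower bound are globally stabilizing if and only if an explicit pointwise matrix inequality holds. Near any configuration where it fails, some network with two hidden layers creates an attracting limit cycle. It follows that the only inertia errors tolerated by all weights and all set points are constant nonnegative multiples of the identity. We also derive a necessary and sufficient tuning rule for norm-bounded inertia uncertainty. For moving references, gravity errors and disturbances, a strict form of the inequality is sufficient for a tracking bound that is uniform over the damping networks.

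**Index Terms:** deep neural networks, backstepping control, absolute stability, model uncertainty, Lagrangian systems.

## I. Introduction

A neural controller is much easier to train if its architecture already guarantees stability, because the weights can then be optimized without a verification step. For Lagrangian systems, Qian, Xu, Ren and Wang [1] obtained such an architecture by backstepping. Their neural backstepping (NBS) controller is a nonlinear relative of the Slotine–Li law [2]. It contains a convex potential $\Phi$ and a positive definite damping matrix $D$, both given by networks. It is *unconditionally stable*, meaning that every choice of weights stabilizes the system.

This property requires the true inertia matrix $M$. For a learned matrix $\hat M$, Theorem 4 of [1] bounds the tracking error, assuming that the mismatch torque grows at most linearly in the state. That torque, however, contains $(M-\hat M)\ddot q$. Its growth constants therefore depend on the networks that are supposed to dominate them. This leaves a basic question: for which $\hat M$ is the controller still unconditionally stable?

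Robustness of passivity-based manipulator control is a classical subject [3], [4], and instability of particular tracking loops under parameter errors has been shown by Floquet analysis [5]. For neural controllers, the works [6], [7] obtain robustness from small-gain conditions. The work [8] proves local practical stability of energy shaping with a learned model, and [9] bounds the effect of model error on a learned extension of the Slotine–Li law. These stability conditions are sufficient ones. The work [10] finds the largest Lipschitz bound that a prescribed Lyapunov function can certify, but notes that exceeding it need not cause instability. We know of no necessary and sufficient condition for the present problem.

Let $\Delta=\hat M-M$ depend on the configuration only. Suppose that the reference is constant, gravity is compensated, there is no disturbance, and there are $n\ge2$ degrees of freedom. We prove that all damping networks with $D\succeq\delta I$ are globally stabilizing **if and only if**

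$$
\delta I+\tfrac12\left(\Delta\,\nabla^2\Phi+\nabla^2\Phi\,\Delta+\partial_{\nabla\Phi}\Delta\right)\succeq0
$$

wherever $\Phi$ is smooth. The condition involves the plant only through $\Delta$, and it is convex in $\Phi$. Sufficiency follows from a corrected energy function. Necessity is the main difficulty: from a single point of failure, we construct a network in the architecture of [1] that traps an open set of motions near that point. The construction places no bound on the width or the weights.

Section II fixes the setting and Section III proves the criterion. Section IV derives design rules and a tracking bound. Section V gives closed-form examples, and Section VI concludes.

*Notations:* $\|\cdot\|$ is the Euclidean norm or its induced norm, and $\succeq$ is the semidefinite order. For a matrix field $A(q)$, we write $\partial_vA=\sum_iv_i\,\partial A/\partial q_i$. Smooth means $C^\infty$.

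## II. Preliminaries

### A. Euler–Lagrange Equation

For a smooth symmetric matrix field $A$ on $\mathbb R^n$, define the Christoffel matrix $C_A$ by

$$
w^\top C_A(q,v)u=\tfrac12\left[w^\top(\partial_vA)u+w^\top(\partial_uA)v-u^\top(\partial_wA)v\right].
$$

The plant is

$$
M(q)\ddot q+C_M(q,\dot q)\dot q+G(q)=u+\tau^d, \tag{1}
$$

where $G$ is smooth and $\tau^d$ is a bounded measurable disturbance. The first property below is assumed. The second follows from the definition of $C_A$.

**Property 1.** $a_1I\preceq M(q)\preceq a_2I$ for constants $a_1,a_2>0$.

**Property 2.** $C_A(q,v)$ is linear in $A$ and in $v$. Moreover, $C_A(q,v)u=C_A(q,u)v$ and $w^\top C_A(q,v)w=\frac12w^\top(\partial_vA)w$.

The model consists of a smooth symmetric $\hat M(q)$ and a smooth $\hat G(q)$, and $\Delta=\hat M-M$. Learned inertia matrices that depend on velocity are not considered.

### B. Potential Network

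The potential of [1] is

$$
\Phi(x)=\psi(x)+x^\top Sx,\qquad S\succ0. \tag{2}
$$

Here $\psi$ is the scalar output of an input convex network [11] without biases:

$$
y_{i+1}=\sigma\big(W_i^{(y)}y_i+W_i^{(x)}x\big),\qquad y_0=0,
$$

with $W_i^{(y)}$ entrywise nonnegative. The activation is the smoothed ReLU of [12], with parameter $d>0$. It equals $0$ for $s\le0$, $s^2/(2d)$ for $0<s<d$, and $s-d/2$ for $s\ge d$.

Write $g=\nabla\Phi$ and $H=\nabla^2\Phi$, and let $\Omega$ be the open set on which $\Phi$ is smooth. We call $\Phi$ *admissible* if:

- $\Phi(0)=0$ and $g(0)=0$;
- on every ball, $\Phi$ is strongly convex and $g$ is Lipschitz;
- the complement of $\Omega$ has measure zero.

The potentials (2) are admissible, since $\psi$ is nonnegative, convex and piecewise polynomial, with a bounded Lipschitz gradient. Throughout, $\Phi$ is admissible and $\mathcal X_c=\{x:\Phi(x)<c\}$ for $0<c\le\infty$.

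### C. Damping Network

As in [1], $D(z)=T(z)^\top T(z)$ with $T$ lower triangular. Two fully connected tanh networks, which we take to have affine output layers, generate the diagonal and off-diagonal entries. The diagonal outputs pass through $\mathrm{ReLU}(\cdot)+m$.

Fix $\delta>0$ and $0<m\le\sqrt\delta$. Let $\mathcal D_\delta$ be the set of all such networks, of any size, that satisfy $D(z)\succeq\delta I$ for every $z$. This lower bound is a hypothesis, as in Theorems 2–4 of [1]. It does not follow from $T_{ii}\ge\sqrt\delta$ alone.

We use the following approximation result [13, Theorem 4.1]: on a compact cube, every smooth function is a $C^1$ limit of tanh networks with one hidden layer.

## III. Main Results

### A. Closed-Loop System and Energy Identity

For a $C^2$ reference $q^d$, let $x=q-q^d$ and $z=\dot x+g(x)$. These are the errors $z_1,z_2$ of [1]. The NBS controller is

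$$
u=\hat G+\hat M\dot\phi+C_{\hat M}(q,\dot q)\phi-g-F,\qquad \phi=\dot q^d-g,\qquad F=D(z)z. \tag{3}
$$

Substituting (3) into (1) and using Property 2 gives

$$
M\dot z+C_M(q,\dot q)z+\Delta\dot g+C_\Delta(q,\dot q)g=-g-F+N\dot x+r, \tag{4}
$$

where

$$
N=C_\Delta(q,\dot q^d),\qquad r=\Delta\ddot q^d+N\dot q^d+\hat G-G+\tau^d .
$$

By the *regulation problem* we mean the case in which $q^d$ is constant, $\hat G=G$ and $\tau^d=0$. Then $N=0$ and $r=0$.

Although $H$ may jump, solutions exist locally and are unique. Indeed, (4) has a locally Lipschitz right-hand side in the coordinates $x$ and $p=Mz+\Delta g$. A similar elimination of the Hessian is used in [14].

With $M$ and $\Delta$ evaluated at $q=q^d+x$, define

$$
Q=\delta I+\tfrac12\left(\Delta H+H\Delta+\partial_g\Delta\right), \tag{5}
$$

$$
W=(1+2\delta)\Phi+\tfrac12z^\top Mz+\tfrac12g^\top\Delta g. \tag{6}
$$

The bracket in (5) is the Lie derivative of $\Delta$ along $g$. It is familiar from contraction analysis [15], although $\Delta$ need not be definite here. The term $2\delta\Phi$ plays the role of a Popov multiplier [16].

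Along a Lipschitz curve $x(t)$, we have $\dot g=H\dot x$ for almost every $t$, where $H$ is a convex combination of limits of Hessians at points of $\Omega$ tending to $x(t)$. To see this, integrate the Hessian along almost every translate of the segment $[x(t),x(t+h)]$ and pass to the limit (cf. [17, Section 2.6]). We interpret $H$ in this way outside $\Omega$. Since $Q$ is affine in $H$, lower bounds for $Q$ on $\Omega\cap\mathcal X_c$ then hold throughout $\mathcal X_c$.

**Lemma 1.** *For any force $F$, solutions of (4) satisfy, almost everywhere,*

$$
\dot W=-(1+\delta)\|g\|^2-\dot x^\top Q\dot x-z^\top(F-\delta z)+z^\top N\dot x-\dot x^\top Ng+z^\top r. \tag{7}
$$

*If $Q\succeq0$ on $\Omega\cap\mathcal X_c$ for a given value of $q^d$, then for that value and all $x\in\mathcal X_c$,*

$$
W\ge(1+\delta)\Phi+\tfrac12a_1\|z\|^2. \tag{8}
$$

*Proof.* Multiply (4) by $z^\top=g^\top+\dot x^\top$. By Property 2,

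$$
\begin{aligned}
z^\top\big(M\dot z+C_M(q,\dot q)z\big)&=\tfrac{d}{dt}\tfrac12z^\top Mz,\\
g^\top\big(\Delta\dot g+C_\Delta(q,\dot q)g\big)&=\tfrac{d}{dt}\tfrac12g^\top\Delta g,\\
\dot x^\top\big(\Delta\dot g+C_\Delta(q,\dot q)g\big)&=\dot x^\top(Q-\delta I)\dot x+\dot x^\top Ng .
\end{aligned}
$$

The last line uses $\dot q=\dot x+\dot q^d$ and $C_\Delta(q,\dot x)g=C_\Delta(q,g)\dot x$. In addition,

$$
z^\top g+\delta\|z\|^2=(1+2\delta)\dot\Phi+(1+\delta)\|g\|^2+\delta\|\dot x\|^2 .
$$

These identities give (7).

For (8), freeze $q^d$ and follow the auxiliary flow $\dot x=-g(x)$. It remains in $\mathcal X_c$ and converges to $0$. Along it,

$$
\tfrac{d}{dt}\left(\delta\Phi+\tfrac12g^\top\Delta g\right)=-g^\top Qg\le0 .
$$

The quantity in parentheses is nonincreasing and tends to zero, so it is nonnegative. ∎

### B. Sufficiency of the Criterion

**Theorem 1.** *Consider the regulation problem, and suppose that $Q\succeq0$ on $\Omega\cap\mathcal X_c$. For every $D\in\mathcal D_\delta$, the origin $(x,z)=0$ is stable and attracts all solutions with $x(0)\in\mathcal X_c$ and $W(0)<(1+\delta)c$. If $c=\infty$, it is globally asymptotically stable.*

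*Proof.* While $x\in\mathcal X_c$, equation (7) gives $\dot W\le-(1+\delta)\|g\|^2$. By (8), the origin is stable, and the stated solutions stay in a compact subset of $\mathcal X_c\times\mathbb R^n$. Hence $g$ and $\dot x$ are Lipschitz in time, and $\int_0^\infty\|g\|^2dt<\infty$. Barbalat's lemma [16] gives $g\to0$, so $x\to0$. A second application gives $\dot x\to0$, and therefore $z\to0$. ∎

### C. Necessity of the Criterion

The converse rests on the fact that $D(z)z$ can be large and almost orthogonal to $z$, even though $D(z)$ is symmetric and positive definite. Such a force steers the velocity with little extra dissipation. It can thus keep the velocity mostly along a direction in which the inertia error supplies energy.

**Theorem 2.** *Consider the regulation problem with $n\ge2$. Suppose that $Q(x_*)$ has a negative eigenvalue at some $x_*\in\Omega$, and let $\mathcal U$ be a neighborhood of $x_*$. Then there is $D\in\mathcal D_\delta$, with two hidden layers, for which the closed loop has a nonconstant, orbitally exponentially stable periodic solution with $x(t)\in\mathcal U$ for all $t$. The same holds for all nearby weights of $D$. If $x_*=0$, the orbit can be placed in any neighborhood of $(x,z)=0$.*

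*Consequently, the origin is globally asymptotically stable for every $D\in\mathcal D_\delta$ if and only if $Q\succeq0$ on $\Omega$.*

*Proof.* The last assertion follows from the first and Theorem 1. A subscript $*$ denotes evaluation at $x_*$. Choose $e$ with $e^\top Q_*e<0$, and a two-dimensional subspace $\Pi$ containing $e$ and $g_*$. Put $\langle a,b\rangle=a^\top M_*b$, with norm $|\cdot|$, and identify $\Pi$ isometrically with $\mathbb C$. Primes denote derivatives with respect to a phase $\theta\in\mathbb R/\mathbb Z$.

*Step 1: A loop of velocities that gains energy on average.* For $s>0$, let $a_\pm=g_*\pm se$ and $R=1+\max|a_\pm|$. Define

$$
P(w)=\frac1{4\pi}\sum_\pm\frac{R^2+\bar a_\pm w}{R^2-\bar a_\pm w}.
$$

This function is holomorphic near the disc $|w|\le R$. The measure $d\mu=\operatorname{Re}P(Re^{i\varphi})\,d\varphi$ on the circle $|w|=R$ is the average of the Poisson measures $\mu_\pm$ of the points $a_\pm$. It is a probability measure with smooth positive density. The Poisson formula gives

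$$
\int w\,d\mu_\pm=a_\pm,\qquad \int|w-a_\pm|^2d\mu_\pm=R^2-|a_\pm|^2 .
$$

The last quantity is $O(s)$ as $s\to\infty$, because $R-|a_\pm|\le1+2|g_*|$.

Parametrize the circle as $\Gamma(\theta)=Re^{i\varphi(\theta)}$ with $d\theta=d\mu$. Set

$$
y=\Gamma-g_*,\qquad h=-(1+\delta)\|g_*\|^2-y^\top Q_*y .
$$

Then $\int_0^1y\,d\theta=0$, and

$$
\bar h:=\int_0^1h\,d\theta=-s^2e^\top Q_*e+O(s).
$$

Fix $s$ so large that $\bar h>0$. If $x_*=0$, then $g_*=0$, and we may scale $a_\pm$, $R$ and $\Gamma$ by any small positive factor while keeping $\bar h>0$.

*Step 2: A phase direction that cancels the variation of the inertia.* Define $\ell(\theta)\in\Pi$ by the complex product

$$
\ell=\frac{P(\Gamma)}{\operatorname{Re}P(\Gamma)}\,\frac{\Gamma'}{|\Gamma'|^2}.
$$

Then $\langle\ell,\Gamma'\rangle=1$. We claim that

$$
\int_0^1y\,\big(\ell^\top A\,\Gamma'\big)\,d\theta=0\qquad\text{for every constant symmetric }A. \tag{9}
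$$

On $\Pi$, the bilinear form of $A$ can be written as $(a,b)\mapsto c_0\langle a,b\rangle+\operatorname{Re}(c_1ab)$, with $c_0\in\mathbb R$ and $c_1\in\mathbb C$. The first part contributes $c_0\int y\,d\theta=0$. For the second part,

$$
\ell\,\Gamma'\,d\theta=-P(Re^{i\varphi})e^{2i\varphi}\,d\varphi .
$$

The right side contains only Fourier modes $e^{ik\varphi}$ with $k\ge2$. The components of $y$ contain only the modes $k=0,\pm1$. This proves (9).

*Step 3: An exact periodic motion driven by a dissipative force.* Let $y_1$ be a smooth periodic function with zero mean, to be chosen below. Let $Y,Y_1$ be periodic primitives of $y,y_1$. For small $\varepsilon>0$, put $t=\varepsilon\theta$ and

$$
x_\varepsilon=x_*+\varepsilon Y+\varepsilon^2Y_1,\qquad z_\varepsilon=y+\varepsilon y_1+g(x_\varepsilon).
$$

Then $\dot x_\varepsilon=z_\varepsilon-g(x_\varepsilon)$ and $z_\varepsilon=\Gamma+\varepsilon(y_1+H_*Y)+O(\varepsilon^2)$. Both curves are smooth in $(\theta,\varepsilon)$, so their expansions can be differentiated in $\theta$. Since $|\Gamma|=R$,

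$$
W(x_\varepsilon,z_\varepsilon)=\text{const}+\varepsilon\big(w_0+\langle\Gamma,y_1\rangle\big)+O(\varepsilon^2),
$$

where $w_0=W_x(x_*,\Gamma)Y+\langle\Gamma,H_*Y\rangle$ does not depend on $y_1$.

Choose a periodic function $\chi$ with $(w_0+\chi)'=h-\bar h$, and take

$$
y_1=R^{-2}\chi\,\Gamma+\langle v,\Gamma'\rangle\Gamma' .
$$

The map $v\mapsto\int\langle v,\Gamma'\rangle\Gamma'd\theta$ is positive definite on $\Pi$. Hence some $v\in\Pi$ gives $y_1$ zero mean. Also $\langle\Gamma,y_1\rangle=\chi$, because $\langle\Gamma,\Gamma'\rangle=0$. Therefore $\dot W=h-\bar h+O(\varepsilon)$ along the curve.

Let $f_\varepsilon(\theta)$ be the value of $F$ for which this curve solves (4). Identity (7) yields

$$
z_\varepsilon^\top(f_\varepsilon-\delta z_\varepsilon)=h-\dot W+O(\varepsilon)=\bar h+O(\varepsilon)>0 \tag{10}
$$

for all $\theta$, once $\varepsilon$ is small.

*Step 4: A feedback that makes the motion attracting.* For $x$ near $x_*$, write (4) as

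$$
\dot x=z-g(x),\qquad M\dot z=b(x,z)-F(z),
$$

where $b$ is smooth and independent of $\varepsilon$. Let the columns of the $n\times(n-1)$ matrix $E(\theta)$ be $i\ell(\theta)$ and a fixed basis of the $M_*$-orthogonal complement of $\Pi$. Then $[\Gamma',E]$ is invertible, and the first row of its inverse is $\ell^\top M_*$.

For small $\varepsilon$, the curve $z_\varepsilon$ is embedded and avoids $0$, and $[z_\varepsilon',E]$ is invertible. Thus $(\theta,\eta)\mapsto z_\varepsilon+E\eta$ parametrizes a thin tube around it. On this tube, define

$$
F(z_\varepsilon+E\eta)=f_\varepsilon+\left[b_zE+\varepsilon^{-1}M\big(\varepsilon^{-1}E-E'\big)\right]\eta ,
$$

with $b_z$ and $M$ evaluated along the curve. Now $(x_\varepsilon,z_\varepsilon)$ is a periodic solution of an autonomous system. Its variational equation is

$$
\xi'=\varepsilon(\zeta-H\xi),\qquad \zeta'=B\xi+K\zeta,
$$

where

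$$
B\xi=-M^{-1}(\partial_\xi M)z_\varepsilon'+\varepsilon M^{-1}b_x\xi,\qquad K=\varepsilon M^{-1}(b_z-F_z).
$$

By construction, $KE=E'-\varepsilon^{-1}E$.

The pair $(x_\varepsilon',z_\varepsilon')$ solves the variational equation. Make the periodic change of variables

$$
(\xi,\zeta)=a\,(x_\varepsilon',z_\varepsilon')+(\tilde\xi,E\eta),\qquad a\in\mathbb R.
$$

The equation becomes

$$
a'x_\varepsilon'+\tilde\xi'=\varepsilon(E\eta-H\tilde\xi),\qquad a'z_\varepsilon'+E\big(\eta'+\varepsilon^{-1}\eta\big)=B\tilde\xi .
$$

Inverting $[z_\varepsilon',E]$ gives $a'=-\ell^\top(\partial_{\tilde\xi}M)_*\Gamma'+O(\varepsilon)\tilde\xi$. Since $x_\varepsilon'=\varepsilon y+O(\varepsilon^2)$, we obtain

$$
\begin{aligned}
\tilde\xi'&=\varepsilon\left[-H_*\tilde\xi+y\,\ell^\top(\partial_{\tilde\xi}M)_*\Gamma'\right]+\varepsilon E\eta+O(\varepsilon^2)\tilde\xi,\\
\eta'&=-\varepsilon^{-1}\eta+O(1)\tilde\xi .
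\end{aligned}
$$

Take initial data with $\max(\|\tilde\xi(0)\|,\|\eta(0)\|)\le1$. On $0\le\theta\le1$, Gronwall's inequality and variation of constants give

$$
\tilde\xi(\theta)=\tilde\xi(0)+O(\varepsilon),\qquad \|\eta(\theta)\|\le \exp(-\theta/\varepsilon)+O(\varepsilon).
$$

Integrating the equation for $\tilde\xi$ and using (9), we find

$$
\tilde\xi(1)=(I-\varepsilon H_*)\tilde\xi(0)+O(\varepsilon^2),\qquad \eta(1)=O(\varepsilon).
$$

Since $H_*\succ0$, this linear map is a strict contraction for small $\varepsilon$. Its eigenvalues are the $2n-1$ nontrivial Floquet multipliers. The orbit is therefore exponentially stable. By the implicit function theorem applied to its Poincaré map, a nearby exponentially stable orbit persists under $C^1$-small changes of $F$. Fix such an $\varepsilon$, small enough also to give the required location.

*Step 5: Realization by a damping network.* Let $\tilde F=F-\delta z$. By (10), $z^\top\tilde F>0$ on a thinner tube. There, as in the BFGS secant update, set

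$$
D_1(z)=\delta I+\frac{\tilde F\tilde F^\top}{z^\top\tilde F}+I-\frac{zz^\top}{\|z\|^2}.
$$

Then $D_1z=F$ and $D_1\succ\delta I$. Blend $D_1$ with $(\delta+1)I$ by a smooth cutoff that equals one near the curve. The resulting field $D_0$ is constant outside a compact set, and $D_0\succeq\delta'I$ for some $\delta'>\delta$.

Factor $D_0=T_0^\top T_0$, with $T_0$ smooth and lower triangular with positive diagonal. Each diagonal entry is an eigenvalue of $T_0$, so it is at least $\sqrt{\delta'}>m$.

Take the componentwise map $z\mapsto\tanh z$ as the first hidden layer. The function $T_0\circ\operatorname{artanh}$ is constant near the boundary of the cube $[-1,1]^n$, so it extends smoothly. Use a second hidden layer to approximate the entries of $T_0\circ\operatorname{artanh}-mI$ in $C^1$ on the closed cube. For an accurate approximation, the diagonal outputs are positive and the ReLU leaves them unchanged. Moreover, $D\succ\delta I$ on all of $\mathbb R^n$, and $D(z)z$ is $C^1$-close to $F$ near the curve. Thus $D\in\mathcal D_\delta$ has the required orbit.

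The first layer maps into the cube for any weights, and the inequalities on the cube are strict. These conclusions therefore persist under small changes of the weights. ∎

## IV. Controller Design With an Inexact Model

### A. Model Errors Tolerated by All Weights

We now allow the potential network to vary as well.

**Theorem 3.** *Consider the regulation problem with $n\ge2$. Fix $\delta$, $S$ and the architecture of $\psi$ in (2). The origin is globally asymptotically stable for all set points, all weights of $\psi$ and all $D\in\mathcal D_\delta$ if and only if*

$$
\hat M(q)\equiv M(q)+\gamma I\qquad\text{for a constant }\gamma\ge0 .
$$

*Proof.* If $\Delta=\gamma I$, then $Q=\delta I+\gamma H\succ0$, and Theorem 1 applies.

Conversely, Theorem 2 gives $Q\succeq0$ for all potentials (2) and all set points. For a unit vector $a$ and $k>0$, setting all weights to zero except the last skip connection gives $\psi(x)=\sigma(ka^\top x)$.

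Fix $q$ and choose $q^d=q-a$, so that $x=a$. For $k>d$ we have $g=ka+2Sa$ and $H=2S$. Hence $Q/k\to\frac12\partial_a\Delta(q)$ as $k\to\infty$, and so $\partial_a\Delta(q)\succeq0$. The same holds for $-a$, so $\Delta$ is constant.

Next take $x=da/(2k)$, where $H=2S+k^2aa^\top/d$. The limit of $Q/k^2$ shows that $(e^\top\Delta a)(e^\top a)\ge0$ for every $e$. This forces $\Delta a$ to be a nonnegative multiple of $a$. Since $a$ is arbitrary, $\Delta=\gamma I$ with $\gamma\ge0$. ∎

The Lagrangian network in [1] is trained on motions with $u=0$. Such data cannot distinguish a Lagrangian from its positive multiples. By Theorem 3, if $M$ is not constant, no scale factor other than one preserves the full guarantee, even with exact gravity compensation.

### B. An Exact Tuning Rule

Theorem 3 suggests padding a nominal inertia matrix $M_0$, that is, using $\hat M=M_0+\gamma I$ with $\gamma\ge0$. Let $M_0$ be smooth and satisfy Property 1 with $a_1>\rho_0>0$, and let $\rho_1\ge0$. Denote by $\mathcal M$ the set of smooth symmetric $M$ such that

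$$
\|M-M_0\|\le\rho_0,\qquad \|\partial_a(M-M_0)\|\le\rho_1\|a\|\qquad\text{for all }q,a .
$$

**Theorem 4.** *Consider the regulation problem with $n\ge2$ and $\hat M=M_0+\gamma I$. The origin is globally asymptotically stable for all $M\in\mathcal M$ and all $D\in\mathcal D_\delta$ if and only if*

$$
\delta+\gamma\,e^\top He\ \ge\ \rho_0\|He\|+\tfrac12\rho_1\|g\|\qquad\text{for all }x\in\Omega,\ \|e\|=1. \tag{11}
$$

*Proof.* With $A=M-M_0$,

$$
e^\top Qe=\delta+\gamma\,e^\top He-e^\top AHe-\tfrac12e^\top(\partial_gA)e .
$$

Thus (11) implies $Q\succeq0$, and Theorem 1 applies.

Suppose that (11) fails at $(x_*,e)$, and let $q_*=q^d+x_*$. Choose a symmetric orthogonal matrix $J$ with $Je=H_*e/\|H_*e\|$, and a unit vector $a$ with $a^\top g_*=\|g_*\|$. For $0<\eta<\rho_0$, the field

$$
A(q)=(\rho_0-\eta)J+\eta\sin\!\big(\rho_1a^\top(q-q_*)/\eta\big)I
$$

defines a member of $\mathcal M$. For this plant,

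$$
e^\top Q_*e=\delta+\gamma\,e^\top H_*e-(\rho_0-\eta)\|H_*e\|-\tfrac12\rho_1\|g_*\|.
$$

This is negative for small $\eta$, and Theorem 2 applies. ∎

Without padding, the least sufficient damping bound is therefore exactly

$$
\delta_{\min}=\sup_{x\in\Omega}\left(\rho_0\|H\|+\tfrac12\rho_1\|g\|\right).
$$

Padding can replace most of the curvature term. If $H\preceq\beta I$ and $\|g\|\le L$, then $e^\top He\ge\|He\|^2/\beta$. For $\gamma>0$, condition (11) then follows from

$$
\delta\ge\frac{\beta\rho_0^2}{4\gamma}+\frac{\rho_1L}{2}.
$$

For the potential (2), $H$ is bounded but $g$ is not. When $\rho_1>0$, one can impose (11) on $\mathcal X_c$ and use the regional statement of Theorem 1. Alternatively, replacing $x^\top Sx$ by $\sqrt{1+x^\top Sx}-1$ gives an admissible potential with finite $\beta$ and $L$, and hence a global guarantee.

### C. Tracking Performance

For moving references, a strict form of the criterion is sufficient. We do not claim necessity in this case.

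**Theorem 5.** *Let $\Phi$ be $\alpha$-strongly convex on $\mathcal X_c$. Suppose that, for all $t\ge0$ and $x\in\Omega\cap\mathcal X_c$,*

$$
Q\succeq\lambda I,\qquad\|\Delta\|\le\bar\Delta,\qquad\|N\|\le\nu,\qquad\|r\|\le\bar r,
$$

*and that $\kappa:=\min(1+\delta-\nu,\ \lambda-2\nu)>0$. Put*

$$
\Lambda=\frac{1+2\delta}{2\alpha}+\frac{\bar\Delta}{2}+a_2,\qquad W_\infty=\frac{2\Lambda\bar r^2}{\kappa^2}.
$$

*If $x(0)\in\mathcal X_c$ and $\max(W(0),W_\infty)<(1+\delta)c$, then for every $D\in\mathcal D_\delta$ and all $t\ge0$,*

$$
\frac{\alpha(1+\delta)}2\|x(t)\|^2\le W_\infty+\big(W(0)-W_\infty\big)\exp\!\Big(-\frac{\kappa t}{2\Lambda}\Big).
$$

*Proof.* Let $X^2=\|g\|^2+\|\dot x\|^2$, so that $\|z\|^2\le2X^2$. On $\mathcal X_c$ we have

$$
\tfrac\alpha2\|x\|^2\le\Phi\le\tfrac1{2\alpha}\|g\|^2,
$$

and hence $W\le\Lambda X^2$. Furthermore,

$$
z^\top N\dot x-\dot x^\top Ng\le\nu\big(\|\dot x\|^2+2\|g\|\|\dot x\|\big)\le\nu\big(2\|\dot x\|^2+\|g\|^2\big).
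$$

While $x\in\mathcal X_c$, equation (7) therefore gives

$$
\dot W\le-\kappa X^2+\sqrt2\,\bar rX\le-\frac\kappa2X^2+\frac{\bar r^2}{\kappa}\le-\frac{\kappa}{2\Lambda}(W-W_\infty).
$$

By (8), the solution stays in a compact subset of $\mathcal X_c\times\mathbb R^n$. Integrating and applying (8) again proves the bound. ∎

Neither $N$ nor $r$ contains $\ddot q$ or $u$. The hypotheses can thus be checked before the damping network is trained.

### D. Damping Networks With an Upper Bound

Theorem 2 uses the absence of an upper bound on $D$. For constant inertia, such a bound gives a margin that does not depend on the potential.

**Theorem 6.** *Consider the regulation problem with constant $M$ and $\hat M$. Suppose that $\delta I\preceq D(z)\preceq\bar\delta I$ for all $z$, and that*

$$
\rho:=\|M^{-1}\Delta\|<\frac{2\sqrt{\delta\bar\delta}}{\delta+\bar\delta}.
$$

*Then the origin is globally asymptotically stable for every admissible $\Phi$.*

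*Proof.* Here $p=Mz+\Delta g$ satisfies $\dot p=-g-Dz$. Let $k=2\delta\bar\delta/(\delta+\bar\delta)$ and $V=\frac12p^\top M^{-1}p+(1+k)\Phi$. Then

$$
\dot V\le-z^\top Dz+\big(\rho\|Dz\|+k\|z\|\big)\|g\|-(k+1-\rho)\|g\|^2 .
$$

As in the proof of the Kantorovich inequality, $D^2+\delta\bar\delta I\preceq(\delta+\bar\delta)D$. Hence

$$
\big(\rho\|Dz\|+k\|z\|\big)^2\le\frac{8\delta\bar\delta}{(\delta+\bar\delta)^2}\big(\|Dz\|^2+\delta\bar\delta\|z\|^2\big)\le4k\,z^\top Dz .
$$

It follows that $\dot V\le-(1-\rho)\|g\|^2$. Since $V$ is positive definite and proper, the argument of Theorem 1 completes the proof. ∎

## V. Examples

### A. Two-Link Planar Arm With an Unknown Payload

Take the arm of [1], with unit link masses and lengths, as the model. Attach a payload of mass $m_p$ to the tip, and assume that gravity is compensated. Then

$$
\Delta=-m_p\begin{pmatrix}2+2\cos q_2&1+\cos q_2\\1+\cos q_2&1\end{pmatrix}.
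$$

For $q^d=0$, $S=I$ and $\psi=0$, formula (5) becomes

$$
Q=\delta I-m_p\begin{pmatrix}2w&w\\w&2\end{pmatrix},\qquad w=2+2\cos x_2-x_2\sin x_2 .
$$

On $\|x\|<\pi$ we have $-\pi\le w\le4$, with $w=4$ at the origin. The largest eigenvalue of the matrix multiplying $m_p$ is convex in $w$. It equals $10$ at $w=4$ and is at most $2+\pi$ at $w=-\pi$. The threshold is therefore exactly $m_p=\delta/10$:

- If $m_p\le\delta/10$, every $D\in\mathcal D_\delta$ regulates all initial states with $\|x\|<\pi$ and $W<(1+\delta)\pi^2$.
- If $m_p>\delta/10$, every neighborhood of the equilibrium contains an attracting limit cycle for some $D\in\mathcal D_\delta$.

For the value $\delta=\frac12$ used in [1], the threshold is 50 g. Padding adds $2\gamma I$ to $Q$ and raises the threshold to $(\delta+2\gamma)/10$.

### B. Point Mass

Let $M=I$, $\hat M=cI$ with $0<c<1$, and $\Phi=\frac k2\|x\|^2$. The criterion reads $\delta\ge(1-c)k$.

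In the plane, identified with $\mathbb C$, the circular motion $x=x_0e^{i\omega t}$ has $z=(k+i\omega)x$. It requires the force $F=(\omega^2-k-ick\omega)x$, for which

$$
\frac{z^\top F}{\|z\|^2}=\frac{k\left[(1-c)\omega^2-k\right]}{k^2+\omega^2}.
$$

This ratio increases to $(1-c)k$ as $\omega\to\infty$, in agreement with the criterion.

On the line the criterion is not necessary, so the hypothesis $n\ge2$ cannot be removed. Suppose that $\delta(2c-1)>1$, and choose $\lambda<c$ with $\delta(\lambda-1+c)>1$. With $p=z-(1-c)g$, the closed loop is

$$
\dot p=-g-Dz,\qquad \dot g=k(p-cg).
$$

Where $\lambda|g|\ge|p|$, we have $\frac d{dt}|g|\le-k(c-\lambda)|g|$. Where $|p|\ge\lambda|g|$, we have

$$
\tfrac d{dt}|p|\le-\lambda^{-1}\big[\delta(\lambda-1+c)-1\big]|p| .
$$

Thus $\max(|p|,\lambda|g|)$ decays exponentially for every $D\in\mathcal D_\delta$ and every $k>0$, although $Q<0$ for large $k$.

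## VI. Conclusions

For undisturbed regulation with exact gravity compensation and at least two degrees of freedom, the inequality $Q\succeq0$ decides whether the NBS controller is globally stable for all damping networks with a given lower bound. It identifies the inertia errors that all weights tolerate, and it gives the exact trade-off between damping and inertia padding.

The destabilizing networks may have large weights and produce fast oscillations, and we do not claim that training typically finds them. Exact criteria for moving references, for damping networks with a prescribed upper bound, and for velocity-dependent inertia models remain open.
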